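# Optimal Observation Times for ERM on Sequences of Time-Dependent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical risk minimization (ERM) for time-dependent samples observes independent trajectories at $N$ common times, whereas its target risk averages over a whole interval. We ask how these times should be chosen when nothing is known about the speed of the process. For processes driven by a hidden Markov chain with $k$ states and arbitrary rates, we answer the question up to absolute constants. Equally spaced times have worst-case bias of order $\min\{1,k/N\}$. One explicit deterministic sequence, built from $n^2\sqrt2$ modulo one, reduces this to $\min\{1,\sqrt k/N\}$ for all chains simultaneously, and no deterministic or random choice does better. The main tool is a resolvent inequality that holds for every finite Markov generator.

## 1. Introduction

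Let $\{\mathbf z_t\}$ be a stochastic process of input-output pairs on a time interval of length $T$. In many learning tasks, $M$ independent trajectories of the process are recorded at the same $N$ times, and the learned function is then used throughout the interval. Increasing $M$ removes the sampling fluctuations. It does not remove the bias caused by the choice of observation times.

Several lines of work bear on this bias. Zhang and Tao [1, 2] obtain risk bounds for Lévy processes and continuous-time Markov chains. Yao, Zhang, and Wu [3] formulate ERM for independent sequences of time-dependent samples (TDS) and identify the observation times as a factor in generalization. Their bound involves auxiliary times that depend on the unknown process, so it gives no rule for choosing the observation times. Ganychenko et al. [4] bound Riemann-sum errors for Markov processes under assumptions on the time derivative of the transition density. Altmeyer and Chorowski [5] treat stationary processes with normal generators; for jump processes their constants grow with the rates.

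A bound free of the rates follows from the steepest increase property of phase-type densities, conjectured by O'Cinneide [6] and proved by R. Yao [7]. It implies that the law of a $k$-state chain moves at $\ell_1$-speed at most $2(k-1)/t$ at time $t$. For $N\ge k$, this gives a bias of order at most $(k/N)\ln(eN/k)$, which is the best bound for large $N$, uniform over all chains, that we can extract from the literature.

In this paper, we ask which observation times are best when only the number $k$ of hidden states is bounded. We prove that the worst-case bias of equally spaced times has exact order $\min\{1,k/N\}$. We then show that the times

$$t_n=T_1+\frac TN\Big(n-2\langle n^2\sqrt2\rangle\Big),\qquad 1\le n\le N,\tag{1}$$

attain the order $\min\{1,\sqrt k/N\}$, and that this order is optimal. Here $T_1$ is the left endpoint of the interval and $\langle x\rangle$ is the distance from $x$ to the nearest integer. Thus, moving each observation within its own grid cell saves a factor of order $\sqrt k$ in the number of observations.

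Random perturbations of a grid are a classical device in sampling and quadrature [8, 9]. In contrast, (1) is deterministic and serves all chains at once. Unlike [4, 5], we assume no density estimate, stationarity, or normality, and the rates are unrestricted.

Section 2 sets up the problem and isolates the design error. Section 3 determines this error and gives the resulting generalization bound. Section 4 concludes, and the proofs are in the appendices.

## 2. Problem Setup

In this section, we describe the learning process and separate the effect of the observation times from that of sampling. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

### 2.1. ERM Principle and Conditions

Let $\mathcal T=[T_1,T_2]$ and $T=T_2-T_1$, and let $P_t$ be the law of $\mathbf z_t$. Let $\mathcal F$ be a class of losses $f(\mathbf z,t)$, taken countable to avoid questions of measurability. Independent copies $\mathbf z^{[1]},\dots,\mathbf z^{[M]}$ of the process are observed at $t_1,\dots,t_N\in\mathcal T$. As in [3], the expected and empirical risks are

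$$Ef=\frac1T\int_{\mathcal T}\int f(\mathbf z,t)\,dP_t\,dt,\qquad 
\widehat Ef=\frac1{MN}\sum_{m=1}^M\sum_{n=1}^N f(\mathbf z^{[m]}_{t_n},t_n),\tag{2}$$

and ERM minimizes $\widehat Ef$ over $\mathcal F$. We impose two conditions.

**(C1)** There are a Markov generator $Q=(q_{xy})$ on a set $S$ of at most $k$ states, a probability row vector $p_0$, and probability measures $\nu_y$ such that
$$P_t=\sum_{y\in S}\big(p_0e^{(t-T_1)Q}\big)(y)\,\nu_y .$$

**(C2)** Every $f\in\mathcal F$ has values in $[0,1]$ and is $\Lambda$-Lipschitz in $t$. Each class $\{f(\cdot,t):f\in\mathcal F\}$ has pseudo-dimension at most $d$, where $d\ge1$.

### 2.2. Relationship with Some Time-Dependent Models

Condition (C1) holds for an information channel whose matrix and noise law are selected by a hidden finite Markov chain. It also holds for multistate panel studies with phase-type sojourn times. It restricts only the one-time marginals, so the dependence within a trajectory is otherwise arbitrary. None of $k$, $Q$, $p_0$, and $\nu_y$ needs to be known.

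### 2.3. Decomposition of the Generalization Bound

Rescale time by $s=N(t-T_1)/T$. This multiplies $Q$ by a constant, and we keep the same letter for the new generator. Write $p_s=p_0e^{sQ}$. For a design $\mathbf s=(s_1,\dots,s_N)\in[0,N]^N$, define

$$D_n=\Big\|\sum_{j=1}^n p_{s_j}-\int_0^n p_s\,ds\Big\|_1,\qquad 
\Delta_k(\mathbf s)=\frac1N\sup_{|S|\le k,\ Q,\ p_0}D_N .\tag{3}$$

We call $\Delta_k(\mathbf s)$ the *design error*. It never exceeds $2$.

**Proposition 1.** *Assume (C1) and (C2), and let $s_n\in[n-1,n]$ for all $n$. With probability at least $1-\epsilon$,*

$$\sup_{f\in\mathcal F}|Ef-\widehat Ef|\le\frac{1+\Lambda T}{N}\Big(2+\max_{n\le N}D_n\Big)+C\sqrt{\frac{d+\ln(1/\epsilon)}M}.\tag{4}$$

*Conversely, for every design there are a process satisfying (C1) and a class of two time-independent $[0,1]$-valued losses for which ERM has excess risk at least $\Delta_k(\mathbf s)/6$, with probability tending to one as $M\to\infty$.*

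The choice of observation times therefore reduces to the study of (3).

## 3. Analysis of the Design Error

We consider in turn equally spaced times, the times (1), and arbitrary times. All statements hold for every $k\ge2$ and $N\ge1$.

### 3.1. Bounds for Equally Spaced Times

We begin with a drift inequality that depends on neither the rates nor the number of states.

**Lemma 2.** *For every finite Markov chain and every $h>0$,*

$$\int_0^\infty\|p_{s+h}-p_s\|_2^2\,ds\le h.\tag{5}$$

*Consequently, $\|p_{s+h}-p_s\|_1\le\sqrt{kh/s}$ for all $s>0$.*

**Theorem 3.** *If $s_n=n-1+\theta$ for some $\theta\in[0,1]$, then*

$$c\min\Big\{1,\frac kN\Big\}\le\Delta_k(\mathbf s)\le\frac{12k+5}{N}.\tag{6}$$

The lower bound comes from aliasing. A directed $k$-cycle, the extremal chain in the eigenvalue bound of Dmitriev and Dynkin [10], can stay in phase with the grid for about $k$ periods.

Lemma 2 also indicates what irregular times can achieve. If the $s_n$ are independent and uniform on $[n-1,n]$, then for each fixed chain

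$$\mathbb E D_N^2\le k\sum_{n=1}^N\int_0^1\!\int_{n-1}^{n-h}\|p_{s+h}-p_s\|_2^2\,ds\,dh\le\frac k2 .\tag{7}$$

This does not bound $\Delta_k$, in which the chain is chosen after the times. That requires a different argument.

### 3.2. Upper Bound for Quadratically Perturbed Times

The argument has three steps: an inequality for the chain, a transfer inequality, and an estimate for the design.

#### 3.2.1. Resolvent Inequality

For $\lambda=a+i\omega$ with $a>0$, let $R(\lambda)=(\lambda-Q)^{-1}$. For $W>0$, let
$$A_W=\{\lambda:\ a>0,\ W\le|\lambda|<2W\}.$$

**Lemma 4.** *For every generator on at most $k$ states, every state $x$, and every $W>0$,*

$$\sum_{y\in S}\int_0^\infty\Big(\int_{\mathbb R}\mathbf 1_{A_W}(a+i\omega)\,|R'_{xy}(a+i\omega)|^2\,d\omega\Big)^{1/2}da\le C\sqrt{\frac kW}.\tag{8}$$

The idea is that a state can carry a large oscillation only if the chain lingers there, and lingering randomizes the phase of the oscillation. The proof turns this into a budget shared by all states.

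#### 3.2.2. Transfer Inequality

Lemma 4 reduces a quadrature problem for all $k$-state chains to an estimate for one scalar function.

**Theorem 5.** *Let $\mu$ be a finite signed measure on $(0,\infty)$, and let $\varphi(\lambda)=\int e^{-\lambda s}\mu(ds)$. For every chain on at most $k$ states,*

$$\Big\|\int p_s\,\mu(ds)\Big\|_1\le C\sqrt k\sum_{W\in2^{\mathbb Z}}W^{-1/2}\sup_{\lambda\in A_W}\sqrt{\operatorname{Re}\lambda}\,|\varphi(\lambda)|.\tag{9}$$

#### 3.2.3. Design Error of the Times (1)

In rescaled time, (1) becomes $s_n=n-2\langle n^2\sqrt2\rangle\in(n-1,n)$. This sequence depends on neither $k$ nor $N$. Put
$$\varphi_N(\lambda)=\sum_{n=1}^Ne^{-\lambda s_n}-\int_0^Ne^{-\lambda s}ds .$$

**Lemma 6.** *For all $N$ and all $\lambda$ with $\operatorname{Re}\lambda>0$,*

$$\sqrt{\operatorname{Re}\lambda}\,|\varphi_N(\lambda)|\le C\min\{|\lambda|,|\lambda|^{1/3}\}.\tag{10}$$

The series $\sum_{W\in2^{\mathbb Z}}W^{-1/2}\min\{W,W^{1/3}\}$ converges. Theorem 5 and Lemma 6 therefore give our main result.

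**Theorem 7.** *For $s_n=n-2\langle n^2\sqrt2\rangle$, every chain on at most $k$ states, and every $N$,*

$$\Big\|\sum_{n=1}^Np_{s_n}-\int_0^Np_s\,ds\Big\|_1\le C\sqrt k.\tag{11}$$

*In particular, $\Delta_k(\mathbf s)\le C\min\{1,\sqrt k/N\}$.*

### 3.3. Lower Bound for Arbitrary Times

**Theorem 8.** *For every probability distribution on designs, there is a chain on at most $k$ states with*

$$\mathbb E D_N\ge c\min\{N,\sqrt k\}.\tag{12}$$

*In particular, $\Delta_k(\mathbf s)\ge c\min\{1,\sqrt k/N\}$ for every deterministic design.*

The hard instance is the Erlang chain, whose absorption time Aldous and Shepp [11] showed to be the least variable for a given number of states. It keeps time well enough to distinguish the first $c\sqrt k$ observations from the gaps between them. Letting $k\to\infty$ also shows that no choice of times is uniformly consistent over all countable-state processes, the class considered in [3].

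### 3.4. Generalization Bound

Finally, combine Proposition 1 with Theorem 7. Under (C1) and (C2), the times (1) satisfy, with probability at least $1-\epsilon$,

$$\sup_{f\in\mathcal F}|Ef-\widehat Ef|\le C(1+\Lambda T)\frac{\sqrt k}{N}+C\sqrt{\frac{d+\ln(1/\epsilon)}M}.\tag{13}$$

The excess risk of ERM is at most twice the right-hand side. For bounded $\Lambda T$, large $M$, and a small target error $\xi$, we conclude the following.

(i) With the best observation times, order $\sqrt k/\xi$ observations per trajectory are necessary and sufficient.

(ii) With equally spaced times, order $k/\xi$ observations are necessary and sufficient.

(iii) Neither number depends on the transition rates or on a mixing time.

## 4. Conclusion

We have determined, up to absolute constants, the smallest bias that ERM for TDS can guarantee for processes with $k$ hidden states. One explicit sequence attains it for all $k$ and $N$, while a regular grid needs order $\sqrt k$ times as many observations. The lower bounds concern the equally weighted risk (2). They do not cover reweighted risks or methods that fit the generator, and the optimal times for such methods remain open.

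## Appendices

## A. Proof of Proposition 1

Let $\mu=\sum_n\delta_{s_n}-\mathrm{Leb}_{[0,N]}$ and $v(u)=\int_{[0,u]}p_s\,\mu(ds)$. Since $s_n\in[n-1,n]$, we have $\|v(u)\|_1\le2+\max_nD_n$. The column vector
$$\tilde f_u(y)=\int f(\mathbf z,T_1+uT/N)\,d\nu_y$$
has entries in $[0,1]$ that are $(\Lambda T/N)$-Lipschitz in $u$. Integration by parts gives

$$N\big(\mathbb E\widehat Ef-Ef\big)=v(N)\tilde f_N-\int_0^Nv(u)\,\partial_u\tilde f_u\,du,$$

which yields the first term of (4).

At each fixed time the $M$ observations are i.i.d. For a $[0,1]$-valued class of pseudo-dimension $d$, the expected uniform deviation on $M$ i.i.d. points is at most $C\sqrt{d/M}$ [12, Sections 2.6 and 2.14]. Averaging over the times gives the same bound for $\mathbb E\sup_f|\widehat Ef-\mathbb E\widehat Ef|$. Changing one trajectory changes this supremum by at most $1/M$, so the bounded differences inequality proves (4).

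For the converse, observe the chain itself. The two measures in (3) have equal mass, so some chain and some indicator $f$ satisfy $|\mathbb E\widehat Ef-Ef|\ge\Delta_k(\mathbf s)/3$. Let the second loss be the constant $(\mathbb E\widehat Ef+Ef)/2$. By the law of large numbers, ERM selects the worse of the two with probability tending to one. This completes the proof.

## B. Proofs of Lemma 2 and Theorem 3

*Proof of Lemma 2.* For $\varepsilon>0$, put
$$Q_\varepsilon=Q-\varepsilon I,\qquad \Sigma=\int_0^\infty e^{sQ_\varepsilon}e^{sQ_\varepsilon^\top}ds,\qquad B=Q_\varepsilon\Sigma .$$
The identity $Q_\varepsilon\Sigma+\Sigma Q_\varepsilon^\top=-I$ gives

$$B+B^\top=-I,\qquad Q_\varepsilon B+BQ_\varepsilon^\top=-Q_\varepsilon.\tag{B.1}$$

We claim that all entries of $B$ lie in $[-1/2,1/2]$. The diagonal entries equal $-1/2$. Suppose that a largest entry $B_{xy}$ exceeds $1/2$. Then $x\ne y$, and (B.1) gives

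$$2\varepsilon B_{xy}=q_{xy}\big(\tfrac12-B_{xy}\big)+\sum_{w\ne x,y}q_{xw}(B_{wy}-B_{xy})+\sum_{w\ne y}q_{yw}(B_{xw}-B_{xy})\le0,$$

a contradiction. The claim follows, since $B_{yx}=-B_{xy}$ off the diagonal.

The function $\Gamma(h)=p_0e^{hQ_\varepsilon}\Sigma p_0^\top$ therefore satisfies $\Gamma'(h)=p_0e^{hQ_\varepsilon}Bp_0^\top\ge-1/2$. Hence

$$\int_0^\infty\|e^{-\varepsilon(s+h)}p_{s+h}-e^{-\varepsilon s}p_s\|_2^2\,ds\le2\Gamma(0)-2\Gamma(h)\le h .$$

Fatou's lemma gives (5). The quantity $\|p_{s+h}-p_s\|_1$ is nonincreasing in $s$, so Cauchy–Schwarz gives $s\|p_{s+h}-p_s\|_1^2\le kh$. This completes the proof.

*Proof of Theorem 3.* Put
$$v(u)=\sum_{n=0}^{N-1}p_{n+u}-\int_u^{N+u}p_s\,ds=v(0)e^{uQ}.$$
Cancelling common terms gives $\|v(k)-v(0)\|_1\le4k$ and

$$\Big\|\int_0^1v(k+u)\,du\Big\|_1=\Big\|\int_0^1\Big(\int_k^{N+k}p_s\,ds-\int_{k+u}^{N+k+u}p_s\,ds\Big)du\Big\|_1\le1 .$$

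Lemma 2, applied from each initial state, gives $\|v(k+u)-v(k)\|_1\le\sqrt u\,\|v(0)\|_1$. Therefore
$$\|v(0)\|_1\le4k+1+\tfrac23\|v(0)\|_1 .$$
It follows that $D_N\le\|v(\theta)\|_1+2\le12k+5$.

For the lower bound, Theorem 8 covers $k<20$. For $k\ge20$, start at $0\in\mathbb Z/k\mathbb Z$ and jump from $y$ to $y+1$ at rate $2\pi/\sin(2\pi/k)$. Then
$$\sum_yp_s(y)e^{2\pi iy/k}=e^{(-a+2\pi i)s},\qquad a=2\pi\tan(\pi/k)<1 .$$
Testing (3) against $e^{2\pi iy/k}$ gives

$$D_N\ge(1-e^{-aN})\Big(\frac1{e^a-1}-\frac1{2\pi}\Big)\ge\frac{1-e^{-aN}}{3a}\ge c\min\{N,k\}.$$

This completes the proof.

## C. Proof of Lemma 4

Replacing $Q$ by $Q/W$ and changing variables reduces the claim to $W=1$. Since $\sum_y|R'_{xy}(a+i\omega)|\le a^{-2}$, the range $a>1/2$ contributes at most $C$. It therefore suffices to integrate over

$$\Omega=\{a+i\omega:\ 0<a\le1/2,\ \ 1/2\le|\omega|\le2\}.$$

Inequalities and absolute values for matrices and vectors are entrywise, and $\mathbf 1$ is the column of ones. Define a column vector $\eta$ and a stochastic matrix $H$ by

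$$\eta_y=\int_0^1(e^{sQ})_{yy}\,ds\in(0,1],\qquad H=2\int_0^1(1-s)e^{sQ}ds .$$

**Step 1: expansion over paths.** We use the determinant formula behind loop-erased random walks and loop measures; see [13, Chapter 9]. For a self-avoiding path $\gamma=(\gamma_0,\dots,\gamma_n)$, with $n\ge0$, let $q_\gamma=\prod_{j<n}q_{\gamma_j\gamma_{j+1}}$. Let $Q^\gamma$ be $Q$ with the rows and columns of $\gamma$ deleted. Then

$$R_{xy}(\lambda)=\sum_{\gamma:x\to y}q_\gamma r_\gamma(\lambda),\qquad r_\gamma(\lambda)=\frac{\det(\lambda-Q^\gamma)}{\det(\lambda-Q)}.\tag{C.1}$$

Indeed, decompose at the last exit from $x$ and iterate in the chain killed at $x$. This expresses $r_\gamma$ as a product of diagonal resolvent entries of killed chains, and the product telescopes by Cramer's rule. In particular, $r_\gamma$ is the Laplace transform of a function $\rho_\gamma\ge0$.

Let $\kappa_{\gamma,y}(s)$ be the probability that the chain started at $y$ visits $\gamma$ during $[0,s]$ and is at $y$ at time $s$. Put $\kappa_\gamma=\sum_y\kappa_{\gamma,y}$. Differentiating the determinants gives

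$$-\frac{r_\gamma'(\lambda)}{r_\gamma(\lambda)}=\operatorname{Tr}(\lambda-Q)^{-1}-\operatorname{Tr}(\lambda-Q^\gamma)^{-1}=\int_0^\infty e^{-\lambda s}\kappa_\gamma(s)\,ds.\tag{C.2}$$

Equivalently, $(\rho_\gamma*\kappa_\gamma)(s)=s\rho_\gamma(s)$.

**Step 2: damping along one path.** Let $\tilde\kappa_\gamma=\sum_y\eta_y\kappa_{\gamma,y}$ and $\delta_\gamma=\min\{1,\int_0^1\tilde\kappa_\gamma\}$. The Markov property gives $\kappa_{\gamma,y}(s+u)\ge\kappa_{\gamma,y}(s)(e^{uQ})_{yy}$. Thus

$$\int_0^2s\,\kappa_\gamma(s)\,ds\ge\int_0^1\!\!\int_0^1\kappa_\gamma(s+u)\,ds\,du\ge\delta_\gamma .$$

Let $\lambda\in\Omega$. For $s\le2$ we have $|\omega s|\le4<2\pi$, so $1-\cos\omega s\ge cs^2$. Integrating (C.2) vertically yields

$$\ln\frac{|r_\gamma(1+\lambda)|}{r_\gamma(1+a)}=-\int_0^\infty e^{-(1+a)s}\,\frac{1-\cos\omega s}{s}\,\kappa_\gamma(s)\,ds\le-c\,\delta_\gamma .$$

Hence, for an absolute constant $c_0\in(0,1/2]$,

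$$|r_\gamma(1+\lambda)|\le(1-c_0\delta_\gamma)\,r_\gamma(1+a),\qquad\lambda\in\Omega.\tag{C.3}$$

**Step 3: total damping.** The algebraic identity (C.1) also holds with $Q-\varepsilon\operatorname{diag}(\eta)$ in place of $Q$. Differentiate it at $\varepsilon=0$, sum over the endpoint, and use $R(\lambda)\mathbf 1=\mathbf 1/\lambda$. This gives
$$\frac{(R(\lambda)\eta)_x}{\lambda}=\sum_{\gamma_0=x}q_\gamma r_\gamma(\lambda)\int_0^\infty e^{-\lambda s}\tilde\kappa_\gamma(s)\,ds .$$
Inverting the Laplace transform, we obtain

$$\int_0^u(e^{sQ}\eta)_x\,ds=\sum_{\gamma_0=x}q_\gamma\,(\rho_\gamma*\tilde\kappa_\gamma)(u).\tag{C.4}$$

The integral of $\rho_\gamma*\tilde\kappa_\gamma$ over $[0,1]$ is at most $\int_0^1\rho_\gamma\cdot\int_0^1\tilde\kappa_\gamma$. It is also at most $\int_0^1\rho_\gamma$, because $\tilde\kappa_\gamma\le\kappa_\gamma$ and $(\rho_\gamma*\kappa_\gamma)(s)=s\rho_\gamma(s)$. Moreover, $\int_0^1\rho_\gamma\le e\,r_\gamma(1)$. Integrating (C.4) over $u\in[0,1]$ thus gives

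$$(H\eta)_x\le2e\sum_{\gamma_0=x}q_\gamma\,\delta_\gamma\,r_\gamma(1).\tag{C.5}$$

**Step 4: a majorant for $R'$.** For $a\ge0$, define
$$K_a(x,y)=\sum_{\gamma:x\to y}q_\gamma(1-c_0\delta_\gamma)\,r_\gamma(1+a).$$
Its row sums are at most $1/(1+a)$, so $U_a=\sum_{n\ge0}K_a^n=(I-K_a)^{-1}$ exists for $a>0$. By (C.5) and $R(1)\mathbf 1=\mathbf 1$,
$$(I-K_a)\mathbf 1\ge(I-K_0)\mathbf 1\ge cH\eta .$$
Multiplying by $U_a\ge0$ gives

$$U_aH\eta\le C\mathbf 1\qquad(a>0).\tag{C.6}$$

Let $\lambda\in\Omega$ and $V(\lambda)=R(1+\lambda)$. By (C.3), $|V(\lambda)|\le K_a$. Since $|r'_\gamma(1+\lambda)|\le-r_\gamma'(1+a)$ and $c_0\le1/2$, also $|V'(\lambda)|\le-2\partial_aK_a$. The identity $I+R=(I-V)^{-1}$ now gives

$$|R(\lambda)|\le U_a,\qquad|R'(\lambda)|\le U_a(-2\partial_aK_a)U_a=-2\partial_aU_a.\tag{C.7}$$

To bring in the factor $H$, use the identity

$$R(\lambda)=\int_0^1(1-s)^2e^{-\lambda s}e^{sQ}ds+R(\lambda)\int_0^12(1-s)e^{-\lambda s}e^{sQ}ds,$$

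which follows from the semigroup property. Differentiating it and applying (C.7), we get

$$|R'(\lambda)|\le(I+U_a-2\partial_aU_a)H\le b(a):=2(U_a-\partial_aU_a)H .$$

Fix $x$ and put $m_y=\int_0^{1/2}b_{xy}(a)\,da$. The derivative term integrates to a difference of values of $U_a$, so (C.6) gives the shared budget

$$\sum_y\eta_ym_y\le C.\tag{C.8}$$

**Step 5: the contribution of one state.** Fix $y$. We show that

$$\int_0^{1/2}\Big(\int_{1/2\le|\omega|\le2}|R'_{xy}(a+i\omega)|^2d\omega\Big)^{1/2}da\le C\sqrt{\eta_ym_y}.\tag{C.9}$$

We may assume $m_y>0$. Let $\tau$ be the hitting time of $y$, let $F_w(\lambda)=\mathbb E_w[e^{-\lambda\tau};\tau<\infty]$, and let $r=R_{yy}$. Then

$$R_{xy}=F_x\,r,\qquad\psi(\lambda):=\frac1{r(\lambda)}=\lambda+\sum_{w\ne y}q_{yw}\big(1-F_w(\lambda)\big).$$

Thus $\operatorname{Re}r>0$, $|\psi'(\lambda)|\le\psi'(a)$, and $|r(\lambda)|\le1/\psi(a)$. Put $g(a)=-F_x'(a)$, so that $\int_0^\infty g\le1$. Below, $b=b_{xy}$, $g$, $\psi$, and $\psi'$ are evaluated at $a$. On $\Omega$,

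$$|R_{xy}'(\lambda)|\le\min\{b,\ g|r(\lambda)|\}+\min\{b,\ \psi'|r(\lambda)|^2\}.\tag{C.10}$$

We next use the classical harmonic-function proof of Kolmogorov's weak-type inequality. For $v>0$, the function
$$\zeta\mapsto\operatorname{Re}\frac{r(a+\zeta)}{r(a+\zeta)+v}$$
is harmonic on $\operatorname{Re}\zeta>-a$ and has values in $[0,1]$. It is at least $1/2$ wherever $|r(a+\zeta)|\ge v$. The Poisson formula for the right half-plane at $\zeta=1$ therefore gives

$$\operatorname{Leb}\{|\omega|\le2:\ |r(a+i\omega)|\ge v\}\le\frac{10\pi\,r(a+1)}v\le\frac{C\eta_y}v.\tag{C.11}$$

The last step holds because, by the strong Markov property, the expected time at $y$ in any unit interval is at most $\eta_y$.

Apply $\int X^2=\int_0^\infty2v\operatorname{Leb}\{X>v\}\,dv$ to the two terms of (C.10). By (C.11), the square of the first has $\omega$-integral at most $C\eta_ybg$. The second term is bounded by $v_0=\min\{b,\psi'/\psi^2\}$, so its square has integral at most $C\eta_y\sqrt{\psi'}\,v_0^{3/2}$. The left-hand side of (C.9) is thus at most

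$$C\sqrt{\eta_y}\int_0^{1/2}\Big(\sqrt{bg}+\min\big\{b^{3/4}(\psi')^{1/4},\ \psi'\psi^{-3/2}\big\}\Big)da .$$

By Cauchy–Schwarz, $\int\sqrt{bg}\le\sqrt{m_y}$. The function $\psi$ is positive and increasing. On $\{\psi\le1/m_y\}$, Hölder's inequality bounds the integral of $b^{3/4}(\psi')^{1/4}$ by $m_y^{3/4}m_y^{-1/4}$. On $\{\psi>1/m_y\}$, the integral of $\psi'\psi^{-3/2}$ is at most $2\sqrt{m_y}$. This proves (C.9).

Finally, (C.8) gives $\sum_y\sqrt{\eta_ym_y}\le(k\sum_y\eta_ym_y)^{1/2}\le C\sqrt k$. This completes the proof.

## D. Proof of Theorem 5

By convexity, we may assume that $p_0=\delta_x$. We use a reproducing formula in the spirit of the Besov calculus of Batty, Gomilko, and Tomilov [14], with an additional average over time shifts. For $a>0$ and $s\in\mathbb R$, put

$$w_a(s)=\int_{u>s}(u-s)e^{-a(u-s)}p_{u-s}\;e^{-au}\mu(du).$$

For every $u>0$, we have $8\int_0^\infty ae^{-2au}\int_0^u(u-s)\,ds\,da=1$. Since $p_{u-s}e^{sQ}=p_u$, Fubini's theorem gives

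$$\int p_u\,\mu(du)=8\int_0^\infty a\int_0^\infty e^{-as}\,w_a(s)e^{sQ}\,ds\,da .$$

Multiplication by $e^{sQ}$ contracts the $\ell_1$ norm of row vectors. Applying Cauchy–Schwarz in $s$ to each coordinate $w_{a,y}$ gives

$$\Big\|\int p_u\,\mu(du)\Big\|_1\le C\sum_y\int_0^\infty\sqrt a\,\|w_{a,y}\|_{L^2(\mathbb R)}\,da.\tag{D.1}$$

The Fourier transform of $w_{a,y}$ is $-\varphi(a+i\omega)R'_{xy}(a-i\omega)$, and $|R'_{xy}(a-i\omega)|=|R'_{xy}(a+i\omega)|$. Apply Plancherel's theorem in (D.1), split the half-plane into the sets $A_W$ with $W\in2^{\mathbb Z}$, and use Lemma 4 on each set. This gives (9) and completes the proof.

## E. Proof of Lemma 6

**Step 1: quadratic exponential sums.** Let $G(x,\theta,L)=\sum_{|n|\le L}e^{\pi ixn^2+2\pi i\theta n}$. The approximate functional equation of Hardy and Littlewood [15, Theorem A] implies

$$|G(x,\theta,L)|\le x^{-1/2}\big(|G(-1/x,\theta/x,xL)|+C\big)\tag{E.1}$$

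for $0<x<1$, $0\le\theta\le1$, and $L>1$. We iterate it along the continued fraction, as in their work. The function $\Theta(x,L)=\sup_\theta|G(x,\theta,L)|$ is even in $x$, and it has period one because $n^2\equiv n\pmod2$.

Take $x=2m\sqrt2$ with an integer $m\ge1$. Every convergent $p/q$ of $x$ satisfies $|8m^2q^2-p^2|\ge1$, and hence $|qx-p|\ge1/((2x+1)q)$. The partial quotients are therefore at most $2x+1$. The fractional parts $x_0=\{x\}$ and $x_{j+1}=\{1/x_j\}$ thus satisfy
$$x_j\ge\delta:=\frac1{2x+2},\qquad x_jx_{j+1}\le\frac12 .$$

Let $L\ge1$ and $\Pi_j=x_0\cdots x_{j-1}$, with $\Pi_0=1$. Let $J$ be the first index with $\Pi_JL\le\delta^{-1/2}$. Then $\Pi_JL\ge\delta^{1/2}$, and $J$ applications of (E.1) give

$$\Theta(x,L)\le\Pi_J^{-1/2}(2\Pi_JL+1)+C\sum_{j=1}^J\Pi_j^{-1/2}\le C\delta^{-1/4}\sqrt L .$$

After removing at most one term, a sum over $1\le n\le L$ can be translated into a symmetric sum. Hence, for all integers $m\ne0$ and $L\ge1$ and all real $\omega$,

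$$\Big|\sum_{n=1}^Le^{2\pi im\sqrt2\,n^2-i\omega n}\Big|\le C|m|^{1/4}\sqrt L .$$

Summation by parts now gives, for $0<a\le1$,

$$\Big|\sum_{n=1}^Ne^{-\lambda(n-1)}e^{2\pi im\sqrt2\,n^2}\Big|\le C|m|^{1/4}a^{-1/2}.\tag{E.2}$$

**Step 2: Fourier expansion.** The one-periodic function $u\mapsto e^{-\lambda(1-2\langle u\rangle)}$ has Fourier coefficients

$$c_m(\lambda)=(-1)^m\int_0^1e^{-\lambda s}\cos(\pi ms)\,ds=\frac{\lambda\big((-1)^m-e^{-\lambda}\big)}{\lambda^2+\pi^2m^2}.$$

The term $m=0$ cancels the integral in $\varphi_N$, so

$$\varphi_N(\lambda)=\sum_{m\ne0}c_m(\lambda)\sum_{n=1}^Ne^{-\lambda(n-1)}e^{2\pi im\sqrt2\,n^2}.\tag{E.3}$$

We have $|c_m(\lambda)|\le\min\{1,\,2|\lambda|/|\pi^2m^2-|\lambda|^2|\}$. For $|\lambda|\le1$, this gives $\sum_{m\ne0}|m|^{1/4}|c_m|\le C|\lambda|$.

For $|\lambda|>1$, the terms of this sum with $\pi|m|\le2|\lambda|$ contribute at most
$$C|\lambda|^{1/4}\sum_{\pi|m|\le2|\lambda|}\min\Big\{1,\frac2{|\pi|m|-|\lambda||}\Big\}\le C|\lambda|^{1/4}\ln(2+|\lambda|).$$
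The other terms contribute at most $C|\lambda|\sum_{\pi m>2|\lambda|}m^{-7/4}\le C|\lambda|^{1/4}$. Together with (E.2) and (E.3), this proves (10) for $a\le1$.

For $a>1$, the relations $s_1=3-2\sqrt2>0$ and $s_n>n-1$ give $|\varphi_N(\lambda)|\le C/a$, which suffices. This completes the proof.

## F. Proof of Theorem 8

Let $C_0=2\cdot10^6$. Suppose first that $k>3C_0$, and put

$$L=\min\Big\{N,\Big\lfloor\sqrt{(k-1)/(3C_0)}\Big\rfloor\Big\},\qquad r=C_0L .$$

Let $Y_s$ be a Poisson process of rate $r$, and take the chain $\min\{Y_s,3rL\}$. It has at most $k$ states. We show that $D_N\ge L$ for every design.

Write $\sigma=\sum_np_{s_n}$ and $\bar\sigma=\int_0^Np_s\,ds$. Let $A=\{0,\dots,rL-1\}$ and $A'=\{0,\dots,3rL-1\}$. Each state in $A'$ has $\bar\sigma$-mass at most $1/r$, so $\bar\sigma(A')\le3L$. We may therefore assume that $\sigma(A')\le4L$. The exit time from $A$ has mean $L\le N$ and variance $1/C_0$, so $\bar\sigma(A)\ge0.9L$.

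By Chebyshev's inequality,

$$\Pr\{|Y_s-rs|>r/100\}\le0.01\qquad(s\le2L).\tag{F.1}$$

In particular, $p_s(A')\ge0.99$ for $s\le2L$, so at most $5L$ observation times lie in $[0,2L]$. For each such time $s_n$, remove from $A$ the states within $r/100$ of $rs_n$. The remaining set $B$ satisfies

$$\bar\sigma(B)\ge0.9L-5L\Big(\frac1{50}+\frac1r\Big)\ge0.7L .$$

By (F.1), the times in $[0,2L]$ contribute at most $0.05L$ to $\sigma(B)$. The ratio $p_s(A)/p_s(A')$ is nonincreasing in $s$, by the monotone likelihood ratio of Poisson laws, and it is at most $1/99$ at $s=2L$. The later times therefore contribute at most $4L/99$. Thus $\sigma(B)\le0.1L$, and
$$D_N\ge2\big(\bar\sigma(B)-\sigma(B)\big)\ge L .$$

Now suppose that $2\le k\le3C_0$. Consider the two-state chains that are absorbed at rates $4$ and $32$. If $\sum_ne^{-4s_n}\ge1/2$, the first chain has $D_N\ge1/4$. Otherwise,
$$\sum_ne^{-32s_n}\le\Big(\sum_ne^{-4s_n}\Big)^8<\frac1{256},\qquad\int_0^Ne^{-32s}ds>\frac1{64},$$
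so the second chain has $D_N>1/100$. For any distribution on designs, one of the two chains therefore has $\mathbb ED_N\ge1/200$. This completes the proof.
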